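# On the number of branchings needed to compute a conditional ϵ–subgradient from function values

Claude

*Autonomous unpublished manuscript*

Baghdadi's minimization method obtains a conditional ϵ–subgradient of a convex function by first solving a problem of Shor: to approximate, from function values, a true subgradient at a nearby point. We determine what this detour costs in branchings, for deterministic procedures in exact arithmetic and 1–Lipschitzian functions of $n$ variables. Shor's problem requires exactly $\lceil\log_2K\rceil\ge n\log_2(1/\epsilon)$ branchings, where $K$ is the least number of ϵ–balls covering the unit ball. A conditional ϵ–subgradient with respect to the unit ball can be computed directly with $O(n\log n+n\log\log(4/\epsilon))$ branchings and $O(n^3\log(2/\epsilon))$ evaluations. If $\epsilon\le1/2$, $\log(1/\epsilon)$ is polynomially bounded in $n$, and a sufficiently large polynomial number of evaluations is allowed, the least number of branchings has order $n\log\min\{1/\epsilon,n\}$ for large $n$.

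**Keywords:** conditional ϵ–subgradient, function values, topological complexity, covering numbers.

## 1. Introduction

The method of Baghdadi [2] minimizes a convex function without a formula for its subgradients. Each iteration calls an algorithm of Shor [15, §1.3], which approximates a subgradient at some point near the current one. Proposition 2.1 of [2] then shows that the result is a conditional ϵ–subgradient, and this weaker property is all that the convergence proof uses. We ask whether the weaker object is easier to compute.

A subroutine differs from a continuous formula in that it may take decisions, so we measure difficulty by the number of decisions required. The answer depends on the accuracy. The two problems are equally hard at moderate accuracy. At high accuracy, the dependence on $\log(1/\epsilon)$ is linear for Shor's problem and at most logarithmic for the conditional ϵ–subgradient.

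Throughout, $n\ge2$ and $0<\epsilon<1$. We write $B(p,h)$ for a closed Euclidean ball and put $B=B(0,1)$. Let $\mathcal F$ be the set of convex functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz constant 1 and $f(0)=0$. In the notation of [2], [3, §I.10],

$$\partial_\epsilon^Bf(0)=\{v\mid f(x)\ge\langle v,x\rangle-\epsilon\ \text{ for all }x\in B\}.$$

We compare two problems for $f\in\mathcal F$.

**(S)** Find $y$ and $z$ such that $\|y\|\le\delta$ and $\operatorname{dist}(z,\partial f(y))\le\epsilon$.

**(C)** Find $v\in\partial_\epsilon^Bf(0)$.

The prescribed number $\delta>0$ will not affect the results. By scaling, (C) with $\epsilon=\mu/(Lr)$ is the problem of finding an element of $\partial_\mu^{B(x_0,r)}f(x_0)$ for an $L$–Lipschitzian convex function.

DEFINITION 1.1 *A procedure is a finite rooted tree of evaluation nodes, branching nodes and leaves. The data at a node are the values of $f$ obtained on the way to it. An evaluation node obtains one more value and has one successor. A branching node chooses between two successors by an arbitrary rule applied to the data. A leaf returns an output. The evaluation point, or the output, is a continuous function on the set of data which can reach the node. An $(N,b)$–procedure has at most $N$ evaluation nodes and $b$ branching nodes on each path.*

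Our lower bounds hold in this generality. The procedures we construct use only real constants, arithmetic operations, square roots and comparisons. Note that $\max\{\xi,\eta\}=(\xi+\eta+\sqrt{(\xi-\eta)^2})/2$ needs no branching.

Counting branchings goes back to Smale [16], who called their least number the topological complexity. Hertling [5] studied it with arbitrary continuous operations. Novak and Woźniakowski [11] showed that, for zero finding in one variable, it depends strongly on the error criterion. Krieg, Novak and Ullrich [8] exhibit the power of discontinuous adaptation for general continuous measurements.

For convex functions, Studniarski [17] and Khan and Yuan [7] construct a subgradient in two variables. Lee, Sidford and Vempala [10] obtain approximate subgradients in any dimension from finite differences at random points. For deterministic minimization, the bounds of Protasov [12] and Kerger [6] show that about $n^2$ evaluations are necessary and sufficient at accuracy a small multiple of $n^{-1/2}$. These results do not restrict branchings, and we know of no published bounds on the topological complexity of (S) or (C).

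Section 2 contains the topological argument behind the lower bounds. Problem (S) is settled in §3. Our main construction, a procedure for (C) which bypasses (S), is given in §4, and §5 shows in which range it is optimal. In §6 we return to the method of [2].

## 2. A result concerning continuously chosen points

With the topology of locally uniform convergence, $\mathcal F$ is a compact metric space; let $d$ be a metric for it. The map $(f,x)\mapsto f(x)$ is continuous. By induction along a path, the evaluation points and the output of a procedure therefore depend continuously on $f$ on the set of functions reaching a given leaf.

For fixed points, one can choose a convex function whose subdifferentials at those points divide $B$ into cells of prescribed volumes (cf. [1]). The next proposition uses the same kind of cells for points which depend on the function.

PROPOSITION 2.1 *Let $\mathcal F=A_1\cup\dots\cup A_m$, where the sets $A_i$ are arbitrary, and let $y_i:A_i\to\mathbb R^n$ be continuous. For every $\gamma>0$ there exist $I\subset\{1,\dots,m\}$ and $f_i\in A_i$, $i\in I$, such that*

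$$B\subset\bigcup_{i\in I}\big(\partial f_i(y_i(f_i))+\gamma B\big).$$

PROOF. For $a\in\mathcal F$, choose $i(a)$ with $a\in A_{i(a)}$ and put $y(a)=y_{i(a)}(a)$. The map $(f,x)\mapsto\partial f(x)$ has a closed graph and values in $B$, so it is upper semicontinuous. Hence there is $r(a)>0$ such that

$$\partial f(y(a'))\subset\partial a(y(a))+\gamma B\tag{2.1}$$

whenever $d(f,a)<r(a)$, $i(a')=i(a)$ and $d(a',a)<2r(a)$.

Cover $\mathcal F$ by finitely many sets $U_j=\{f\mid d(f,a_j)<r(a_j)\}$, $j=1,\dots,p$. Choose continuous functions $\chi_j:\mathcal F\to[0,1]$ such that $\chi_j$ vanishes outside $U_j$ and $\max_j\chi_j\equiv1$. Put $x_j=y(a_j)$ and fix $R>2\max_j\|x_j\|$. For $t\in[0,R]^p$, define

$$\Phi_t(g)=\max_j\big(\langle g,x_j\rangle+t_j\big),\qquad F_t(x)=\max_{g\in B}\big(\langle g,x\rangle-\Phi_t(g)\big)+\min_B\Phi_t.$$

Then $t\mapsto F_t$ is a continuous map into $\mathcal F$. By Brouwer's theorem there is $t$ with $t_j=R\chi_j(F_t)$ for all $j$. Let $J=\{j\mid F_t\in U_j\}$.

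Take $g\in B$ and an index $j$ attaining the maximum in $\Phi_t(g)$. Some coordinate of $t$ equals $R$, so the choice of $R$ forces $t_j>0$. Thus $j\in J$. Moreover, $\langle g',x_j\rangle-\Phi_t(g')\le-t_j$ for all $g'$, with equality at $g'=g$. Hence $g$ attains the maximum defining $F_t(x_j)$, and $g\in\partial F_t(x_j)$. We have shown that

$$B\subset\bigcup_{j\in J}\partial F_t(x_j).\tag{2.2}$$

Let $I=\{i(a_j)\mid j\in J\}$. For $i\in I$, let $f_i$ have the largest radius $r$ among the $a_j$ with $j\in J$ and $i(a_j)=i$. For every such $j$,

$$d(F_t,f_i)<r(f_i),\qquad d(a_j,f_i)<r(a_j)+r(f_i)\le2r(f_i).$$

By (2.1), $\partial F_t(x_j)\subset\partial f_i(y_i(f_i))+\gamma B$. Together with (2.2), this proves the proposition. ∎

We record two standard facts. First, let a finite set $X$ contain $0$ and all points at which a procedure evaluates $f$. For any choice of $g_x\in\partial f(x)$, the function

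$$\tilde f(\xi)=\max_{x\in X}\big(f(x)+\langle g_x,\xi-x\rangle\big)\tag{2.3}$$

belongs to $\mathcal F$ and agrees with $f$ on $X$. The procedure therefore gives the same output for $\tilde f$ as for $f$.

Second, write $\Gamma(p,h)=\bigcup_{y\in B(p,h)}\partial f(y)$. The subgradient inequality and the Lipschitz condition give

$$f(x)\ge f(p)+\langle g,x-p\rangle-2h\quad\text{for all }g\in\Gamma(p,h),\ x\in\mathbb R^n.\tag{2.4}$$

## 3. The cost of Shor's problem

Let $K_n(\epsilon)$ be the least number of closed balls of radius $\epsilon$ covering $B$. Their centres may be taken in $B$. Comparison of volumes gives $K_n(\epsilon)\ge\epsilon^{-n}$. By a theorem of Rogers [13], there is an absolute constant $c$ such that

$$K_n(\epsilon)\le c\,n^{5/2}\epsilon^{-n}\quad\text{for }n\ge9,\ 0<\epsilon<1.\tag{3.1}$$

THEOREM 3.1

(a) *The least $b$ for which some $(N,b)$–procedure solves (S), with $N$ unrestricted, is $\lceil\log_2K_n(\epsilon)\rceil$.*

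(b) *Even if the outputs may be arbitrary functions of the data, every $(N,b)$–procedure for (S) satisfies $(N+1)2^b\ge K_n(\epsilon)$.*

(c) *There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $a\ge1$, both (S) and (C) can be solved with*

$$N\le n^{a+4}\ln(e/\epsilon),\qquad b\le(1+3/a)\,n\log_2(1/\epsilon)+3\log_2n.$$

The upper bounds rest on the following lemma. Its repeated use in (c) imitates successive refinement in coding theory [4].

LEMMA 3.1 *Let $0<\kappa\le q<1$ and $K=K_n(\kappa)$. Suppose that $p,v$ and $h,\rho>0$ are known and $\Gamma(p,h)\subset B(v,\rho)$. With $K$ evaluations and $\lceil\log_2K\rceil$ branchings, one can find $p',h',v'$ such that*

$$B(p',h')\subset B(p,h),\qquad\Gamma(p',h')\subset B(v',q\rho).$$

*Here $h'\ge0$, and $h'>0$ if $q>\kappa$.*

PROOF. Let $c_1,\dots,c_K\in B$ be the centres of a covering of $B$ by $\kappa$–balls. On $B(0,2)$, all subgradients of

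$$F(x)=\frac{2}{\rho h}\Big(f\big(p+\tfrac h2x\big)-\tfrac h2\langle v,x\rangle\Big)$$

lie in $B$. Find $i$ maximizing $F(c_i)-\|c_i\|^2/2$. This takes at most $\lceil\log_2K\rceil$ comparisons, each between the maxima over two halves of the remaining list.

Put $\omega=(q^2-\kappa^2)/4$. If $\|y-c_i\|\le\omega$ and $g\in\partial F(y)$, then, as in (2.4),

$$\langle g,c_j-c_i\rangle-2\omega\le F(c_j)-F(c_i)\le\tfrac12\big(\|c_j\|^2-\|c_i\|^2\big)$$

for all $j$. Hence $\|g-c_i\|^2\le\min_j\|g-c_j\|^2+4\omega\le q^2$. Take $p'=p+hc_i/2$, $h'=\omega h/2$ and $v'=v+\rho c_i$. ∎

PROOF OF THEOREM 3.1. (a) For the upper bound, apply Lemma 3.1 with $p=v=0$, $h=\delta$, $\rho=1$ and $q=\kappa=\epsilon$.

For the lower bound, fix $0<\gamma<1$. Given $f\in\mathcal F$, run the procedure on the strictly convex function

$$f^\gamma(x)=(1-\gamma)f(x)+\gamma\big(\sqrt{1+\|x\|^2}-1\big),$$

which belongs to $\mathcal F$. Let $(y,z)$ be the output. Form (2.3) for $f^\gamma$, including $y$ in $X$. By strict convexity, only the affine function indexed by $y$ is active at $y$, so $\partial\tilde f(y)=\{g_y\}$. The output is also correct for $\tilde f$, whence $\|g_y-z\|\le\epsilon$. Since $g_y\in\partial f^\gamma(y)$ was arbitrary, $\partial f(y)$ lies in a ball of radius $\epsilon/(1-\gamma)$.

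Divide $\mathcal F$ into at most $2^b$ sets according to the leaf reached by $f^\gamma$. On each of them $y$ is continuous. By Proposition 2.1, $B$ is covered by $2^b$ balls of radius $\epsilon/(1-\gamma)+\gamma$. Letting $\gamma\to0$ and passing to convergent subsequences of the centres, we obtain $2^b\ge K_n(\epsilon)$.

(b) Now let $X$ consist only of $0$ and the evaluation points for $f^\gamma$. We claim that $\partial f^\gamma(x)\subset B(z,\epsilon)$ for some $x\in X$. Otherwise we can choose subgradients $g_x$ with

$$\|g_x-z\|>\epsilon,\qquad\|g_x\|<1,\qquad f^\gamma(x)+\langle g_x,x'-x\rangle<f^\gamma(x')\quad(x'\in X\setminus\{x\}).$$

These inequalities survive small perturbations of the $g_x$. After such a perturbation, (2.3) still belongs to $\mathcal F$ and agrees with $f^\gamma$ on $X$. At most one $x\in X$ equals $y$, so we can choose the perturbation to make the affine functions take distinct values at $y$. Then $\partial\tilde f(y)$ is a single point outside $B(z,\epsilon)$, a contradiction.

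Divide $\mathcal F$ according to the leaf and the position of such a point $x$ in the list consisting of $0$ and the evaluation points. There are at most $(N+1)2^b$ sets, and we conclude as in (a).

(c) Put $J=\lceil n\ln(1/\epsilon)/(a\ln n)\rceil$ and $q_0=\epsilon^{1/J}$, so that $q_0^{-n}\le n^a$. Take $\kappa=2^{-1/n}q_0$ and $\kappa<q<q_0$. By (3.1), $K_n(\kappa)\le\frac12n^3q_0^{-n}$ for $n\ge n_0$.

Apply Lemma 3.1 $J$ times, starting from $p=v=0$, $\rho=1$ and $h=\min\{\delta,(\epsilon-q^J)/2\}$. We obtain $y\in B(0,h)$ and $z$ with $\partial f(y)\subset B(z,q^J)$. This solves (S), and $z$ solves (C) by (2.4). We have used at most $Jn^{a+3}$ evaluations and $n\log_2(1/\epsilon)+3J\log_2n$ branchings, which gives the stated bounds. ∎

## 4. Direct computation of a conditional ϵ–subgradient

THEOREM 4.1 *For all $n\ge2$ and $0<\epsilon<1$, problem (C) is solved by an $(N,b)$–procedure with*

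$$N=O\big(n^3\log(2/\epsilon)\big),\qquad b\le16n\log_2n+2n\log_2\log_2(2/\epsilon)+38n.$$

The idea is to average estimates of several subgradients. In directions in which these subgradients differ widely, a rough estimate of their mean already lies in their convex hull. High precision is needed only in the remaining directions. There we either obtain it from finite differences, without branching, or discover a new direction in which subgradients differ. A rank argument will show that the second case occurs fewer than $2n$ times. The directions are tracked by a variable metric, a device familiar from space dilation methods [15].

For $s>0$, put

$$D^+(p,u,s)=\frac{f(p+su)-f(p)}s,\qquad D^-(p,u,s)=\frac{f(p)-f(p-su)}s.$$

By (2.4),

$$D^-(p,u,s)-\frac{2h}s\le\langle g,u\rangle\le D^+(p,u,s)+\frac{2h}s\quad\text{for }g\in\Gamma(p,h).\tag{4.1}$$

Fix

$$\alpha=\frac1{8n},\qquad\theta=\frac\alpha{\sqrt n},\qquad T=\lceil2\log_2(1/\epsilon)\rceil,$$

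and let $M$ be the least power of two with $M\ge2^{14}n^6$.

The *state* consists of a positive definite matrix $H$, a radius $h>0$ and points $p_0,\dots,p_{2m}$, called sites. The sites $p_{2k-1},p_{2k}$ form the $k$–th pair. We write $\|u\|_H=\langle Hu,u\rangle^{1/2}$. Initially $H=4I$, $h=\epsilon/4$, $m=0$ and $p_0=0$. There are two operations.

**Round.** Construct an $H$–orthonormal basis $u_1,\dots,u_n$ from the standard basis by the Gram–Schmidt process, and put $s=h/(4\max_j\|u_j\|)$. Compute

$$D^\pm_{ij}=D^\pm(p_i,u_j,s),\qquad\hat g_i=\sum_{j=1}^n\frac{D^+_{ij}+D^-_{ij}}2\,Hu_j,\qquad\hat d_k=\hat g_{2k}-\hat g_{2k-1}.$$

The check $(i,j)$ *fails* if $D^+_{ij}-D^-_{ij}>\theta$. If no check fails, the round is *accepted*, and $H,h$ are replaced by

$$H'=\tfrac14H+\sum_{k=1}^m\hat d_k\hat d_k^{\top},\qquad h'=\min\{h,\theta s/4\}.\tag{4.2}$$

**Splitting.** If a check fails, let $(i,j)$ be the first such check and put $u=u_j$. Leave $H$ unchanged and add the sites

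$$p_{2m+1}=p_i-2su,\qquad p_{2m+2}=p_i+su.$$

Put $\Delta=s/(M+1)$ and

$$\psi(\tau)=\sum_{l=0}^{2m+2}f(p_l+\tau u),\qquad\sigma_r=\frac{\psi((r+1)\Delta)-\psi(r\Delta)}\Delta\quad(0\le r\le M).$$

The sequence $\sigma_r$ is nondecreasing. Bisect the index interval $\log_2M$ times, keeping a half on which its increase is smaller. This gives $r\in\{1,\dots,M\}$ with

$$\sigma_r-\sigma_{r-1}\le(\sigma_M-\sigma_0)/M.\tag{4.3}$$

Translate all sites by $r\Delta u$, replace $h$ by $h''=\min\{h/2,\ n\Delta/(4M)\}$, and increase $m$ by one.

We attempt rounds, splitting after each rejected one, until $T+1$ rounds have been accepted. The output is

$$v=\frac1{2m+1}\sum_{i=0}^{2m}\hat g_i,\tag{4.4}$$

with the estimates of the last round. An economical way of performing the checks is described at the end of the section.

The balls $B(p_i,h)$ are nested in time. Indeed, $s\|u\|\le h/4$, so each operation replaces every ball by a subset of itself. The two balls created by a splitting both lie in the former ball of the site at which the check failed.

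LEMMA 4.1 *As long as at most $2n$ splittings have been made, the following statements hold.*

(a) *In an accepted round,*

$$|\langle g-\hat g_i,w\rangle|\le\alpha\|w\|_H\quad\text{for all }g\in\Gamma(p_i,h'),\ w\in\mathbb R^n.\tag{4.5}$$

(b) *In every state and for all $w\in\mathbb R^n$,*

$$|\langle g-g',w\rangle|\le\|w\|_H\quad\text{for }g,g'\in\Gamma(p_i,h),\tag{4.6}$$

$$|\langle g-g',w\rangle|\le2\|w\|_H\quad\text{for }g\in\Gamma(p_{2k},h),\ g'\in\Gamma(p_{2k-1},h).\tag{4.7}$$

(c) *In the state just after a splitting in the direction $u$,*

$$|\langle g-g',u\rangle|\le6n/M\quad\text{for }g,g'\in\Gamma(p_l,h),\ 0\le l\le2m,\tag{4.8}$$

$$\langle g-g',u\rangle\ge\theta/2\quad\text{for }g\in\Gamma(p_{2m},h),\ g'\in\Gamma(p_{2m-1},h).\tag{4.9}$$

PROOF. (a) By (4.1), $|\langle g-\hat g_i,u_j\rangle|\le\theta/2+2h'/s\le\theta$ for each $j$. Expand $w$ in the basis $u_j$ and apply the Cauchy–Schwarz inequality.

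(b) Initially (4.6) holds because all subgradients lie in $B$, and (4.7) is vacuous. After an accepted round we have $\|w\|_H\le2\|w\|_{H'}$ and $|\langle\hat d_k,w\rangle|\le\|w\|_{H'}$. By (4.5), the left sides of (4.6) and (4.7) are then at most $4\alpha\|w\|_{H'}$ and $(1+4\alpha)\|w\|_{H'}$, respectively. A splitting preserves both inequalities by nesting. For the new pair, (4.7) follows from (4.6) in the previous state.

(c) Each segment used in $\psi$ lies in one of the old balls, and $\|u\|_H=1$. By (4.6), the chord slopes of each summand vary by at most 1. There are at most $4n+1\le5n$ summands, so $\sigma_M-\sigma_0\le5n$.

The left side of (4.3) is the sum, over the translated sites, of the nonnegative numbers $D^+(p_l,u,\Delta)-D^-(p_l,u,\Delta)$. Each is therefore at most $5n/M$. Since $4h''/\Delta\le n/M$, inequality (4.1) gives (4.8).

For (4.9), consider the convex function $\tau\mapsto f(p_i+\tau u)$, where $p_i$ is the old site at which the check failed. Its chord slope on $[s+(r-1)\Delta,\,s+r\Delta]$ is at least $D^+_{ij}$. Its chord slope on $[-2s+r\Delta,\,-2s+(r+1)\Delta]$ is at most $D^-_{ij}$. Applying (4.1) at the two new sites, we get

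$$\langle g-g',u\rangle\ge D^+_{ij}-D^-_{ij}-4h''/\Delta>\theta-n/M\ge\theta/2.\qquad∎$$

LEMMA 4.2 *Fewer than $2n$ splittings occur.*

PROOF. Suppose that there are $2n$ splittings, with directions $w_1,\dots,w_{2n}$. Just after the last of them, choose $g_i\in\partial f(p_i)$ and put $d_k=g_{2k}-g_{2k-1}$. The $2n\times2n$ matrix $A$ with entries $A_{kl}=\langle d_k,w_l\rangle$ has rank at most $n$.

Each $w_l$ has norm 1 in the metric in force at the $l$–th splitting. By nesting, (4.7) and (4.9) give

$$|A_{kl}|\le2\quad(k\le l),\qquad A_{kk}\ge\theta/2.$$

If $k>l$, both balls of the $k$–th pair lie in a single ball of the state following the $l$–th splitting. Hence (4.8) gives

$$|A_{kl}|\le6n/M\quad(k>l).$$

Let $U$ be the upper triangular part of $A$, including the diagonal. In the operator norm, $\|U\|\le4n$ and $\|U-A\|\le12n^2/M$. Since $\dim\ker A\ge n$, at least $n$ singular values of $U$ are at most $12n^2/M$. Consequently,

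$$(\theta/2)^{2n}\le\det U\le(4n)^n(12n^2/M)^n.$$

As $\theta^2=1/(64n^3)$, this implies $M\le12288\,n^6$, contrary to the choice of $M$. ∎

PROOF OF THEOREM 4.1. By Lemma 4.2, the process ends with $m<2n$.

*Correctness.* At the final sites choose $g_i\in\partial f(p_i)$. Let $\bar g$ be their mean and put $d_k=g_{2k}-g_{2k-1}$. Let $H_0,\dots,H_T$ be the matrices used in the accepted rounds. By nesting, (4.5) applies to $g_i$ in every accepted round in which its site exists. Thus (4.2) gives

$$\|x\|_{H_{t+1}}^2\le\Big(\frac14+16n\alpha^2\Big)\|x\|_{H_t}^2+2\sum_{k=1}^m\langle d_k,x\rangle^2\le\frac12\|x\|_{H_t}^2+2\sum_{k=1}^m\langle d_k,x\rangle^2.$$

Since $H_0=4I$ and $2^{-T}\le\epsilon^2$, it follows that

$$\|x\|_{H_T}^2\le4\epsilon^2\|x\|^2+4\sum_k\langle d_k,x\rangle^2.$$

Let $x\in B$. Applying (4.5) in the last round, we obtain

$$\langle v,x\rangle\le\langle\bar g,x\rangle+2\alpha\sum_k|\langle d_k,x\rangle|+2\alpha\epsilon.\tag{4.10}$$

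In the mean $\langle\bar g,x\rangle$, replace the two terms belonging to each pair by the larger of them. This shows that

$$\langle\bar g,x\rangle+\frac1{2m+1}\sum_k|\langle d_k,x\rangle|\le\max_i\langle g_i,x\rangle.\tag{4.11}$$

All sites lie in $B(0,\epsilon/4)$, so by (2.4) the right side is at most $f(x)+\epsilon/2$. Since $2\alpha=1/(4n)\le1/(2m+1)$, inequalities (4.10) and (4.11) yield $\langle v,x\rangle\le f(x)+\epsilon$. Hence $v\in\partial_\epsilon^Bf(0)$.

*Cost.* We organize the computation in passes. In a pass, all the remaining rounds are carried out with the update (4.2), without looking at the checks. This needs no branching: whatever the data, $H'$ is positive definite, $h'$ is positive, and all the formulas are continuous.

List the numbers $D^+_{ij}-D^-_{ij}$ of the pass in chronological order. There are fewer than $4n^2(T+1)$ of them, and their running maxima form a nondecreasing sequence. A binary search with at most $\lceil\log_2(4n^2(T+1))\rceil$ comparisons finds the first failed check or shows that there is none.

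If there is none, we return (4.4). Otherwise we go back to the state at the start of the round containing that check, perform the splitting, and begin a new pass. This reproduces exactly the process analysed above.

There are at most $2n$ passes. Each uses $O(n^2(T+1))$ evaluations, and each splitting uses $O(n\log M)$. The number of branchings is at most

$$2n\big(\lceil\log_2(4n^2(T+1))\rceil+\log_2M\big).$$

The stated bounds follow from $T+1\le2\log_2(2/\epsilon)$ and $M<2^{15}n^6$. ∎

## 5. Optimality of the number of branchings

Let $b_n(\epsilon,N)$ be the least $b$ for which an $(N,b)$–procedure solves (C).

THEOREM 5.1

(a) *There is an absolute constant $C$ with the following property. For each $a\ge1$ and all sufficiently large $n$, if $2^{-n^a}\le\epsilon\le1/2$ and $n^{a+5}\le N\le e^{\sqrt n}$, then*

$$\tfrac16\,n\log_2\min\{1/\epsilon,n\}\le b_n(\epsilon,N)\le Ca\,n\log_2\min\{1/\epsilon,n\}.$$

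(b) *Let $n\to\infty$, with $\ln N/\ln n\to\infty$ and $\ln N=n^{o(1)}$. Then, uniformly for $n^{-1/2}\le\epsilon\le1/2$,*

$$b_n(\epsilon,N)=(1+o(1))\,n\log_2(1/\epsilon).$$

The lower bounds come from the next lemma. Its proof passes between volume and width by Urysohn's inequality, as Kerger [6] does for minimization.

LEMMA 5.1 *Put $\tau=\sqrt{2\ln(N+1)/(n-1)}$. Every $(N,b)$–procedure for (C), even one whose outputs are arbitrary functions of the data, satisfies*

$$b\ge n\log_2\frac1{\epsilon+\tau}-\log_2(N+1).\tag{5.1}$$

PROOF. Fix $f\in\mathcal F$. Let $v$ be the output, and let $X$ consist of $0$ and the evaluation points. For $x\in X$, put $S_x(w)=\max_{g\in\partial f(x)}\langle g,w\rangle$.

Given a unit vector $w$, form (2.3) with vectors $g_x$ attaining these maxima. Since $f(x)-\langle g_x,x\rangle\le f(0)=0$, we have $\tilde f(-w)\le-\min_xS_x(w)$. The output is correct for $\tilde f$, so $\tilde f(-w)\ge-\langle v,w\rangle-\epsilon$. By homogeneity,

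$$\min_{x\in X}S_x(w)\le\langle v,w\rangle+\epsilon\|w\|\quad\text{for all }w\in\mathbb R^n.\tag{5.2}$$

Let $G$ be a standard Gaussian vector. For a 1–Lipschitzian function $S$, one has $\operatorname{Var}S(G)\le1$ and $\mathbb E\exp(\lambda(S(G)-\mathbb ES(G)))\le e^{\lambda^2/2}$ for all real $\lambda$ (see [9]). The first inequality gives $\mathbb E\|G\|\ge\sqrt{n-1}$. The second, with Jensen's inequality, gives

$$\mathbb E\max_{x\in X}\big(\mathbb ES_x(G)-S_x(G)\big)\le\sqrt{2\ln(N+1)}.$$

Taking expectations in (5.2), we obtain

$$\min_{x\in X}\mathbb ES_x(G)\le\epsilon\,\mathbb E\|G\|+\sqrt{2\ln(N+1)}\le(\epsilon+\tau)\,\mathbb E\|G\|.$$

For a compact convex set $Q$, let $W(Q)$ be the mean of its support function over the unit sphere. We have proved that, for every $f$, some $x\in X$ satisfies $W(\partial f(x))\le\epsilon+\tau$.

Divide $\mathcal F$ according to the leaf and the position of this point, as in Theorem 3.1(b). By Proposition 2.1, $B$ is covered by at most $(N+1)2^b$ compact convex sets $Q$ with $W(Q)\le\epsilon+\tau+\gamma$. Urysohn's inequality [14] states that $\operatorname{vol}Q\le W(Q)^n\operatorname{vol}B$. Hence $(N+1)2^b(\epsilon+\tau+\gamma)^n\ge1$, and we let $\gamma\to0$. ∎

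PROOF OF THEOREM 5.1. (a) For the upper bound, use Theorem 3.1(c) with its parameter equal to 1 when $\epsilon\ge1/n$, and Theorem 4.1 when $\epsilon<1/n$. For large $n$, both use at most $n^{a+5}$ evaluations.

For the lower bound, put $\eta=\max\{\epsilon,1/n\}\le1/2$. For large $n$ we have $\tau\le2n^{-1/4}$, and so

$$\epsilon+\tau\le\big(2^{-4/5}+2n^{-1/20}\big)\eta^{1/5}\le\eta^{1/5}.$$

By (5.1), $b\ge\frac15n\log_2(1/\eta)-2\sqrt n\ge\frac16n\log_2(1/\eta)$.

(b) The upper bound is Theorem 3.1(c) with $a=\ln N/\ln n-5\to\infty$. For the lower bound, note that $\tau=n^{-1/2+o(1)}$. If $\epsilon\ge n^{-1/4}$, then $\ln(1+\tau/\epsilon)=o(1)$. If $n^{-1/2}\le\epsilon<n^{-1/4}$, then $\ln(1+\tau/\epsilon)=o(\ln n)$. In both cases this quantity is $o(\ln(1/\epsilon))$. Since $\log_2(N+1)=o(n)$, the assertion follows from (5.1). ∎

## 6. Remarks on the use of the procedure

1) At iteration $k$, the method of [2] needs an element of $\partial_{\epsilon_k}^{B(x_k,\delta_k)}f(x_k)$, where $\epsilon_k\to0$ and $\delta_k\to\infty$. For an $L$–Lipschitzian function, this is (C) with accuracy $\eta_k=\epsilon_k/(L\delta_k)\to0$. Any procedure meeting Shor's specification at that accuracy needs at least $n\log_2(1/\eta_k)$ branchings in the worst case. The procedure of §4 needs $O(n\log n+n\log\log(4/\eta_k))$, and the convergence theorem of [2] applies to it unchanged.

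2) The initial radius $h$ in §4 may be any number in $(0,\epsilon/4]$, and the proof uses the bound on subgradients only in $B(0,h)$. Thus a Lipschitz constant on $B(x_k,1)$ suffices, as in [2].

3) Some branching is unavoidable unless the number of evaluations is exponential. If $b=0$ and $\epsilon\le1/2$, then either $\tau\ge1/4$ or, by (5.1), $N+1\ge(4/3)^n$. In both cases $N+1\ge e^{(n-1)/32}$.

4) The results concern branchings in exact arithmetic; we make no claim about running time or the effect of roundoff. We do not know whether the term $n\log\log(4/\epsilon)$ can be removed from Theorem 4.1. It affects the order of the bound only when $\log(1/\epsilon)$ is not polynomially bounded in $n$.
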